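# Beyond margin-based pruning: the optimal exponential scaling law for the perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The test error of a max-margin perceptron trained on random examples decays only as the inverse of the dataset size. Sorscher et al. predicted, by a replica calculation, that pruning can make this decay exponential when a perfect probe ranks the examples. We determine the smallest error that any pruning rule can reach in their model. Suppose a fraction $f$ of a Gaussian dataset in dimension $N$ is kept, leaving $\alpha N$ examples with $\alpha<1$. As $N\to\infty$ and then $f\to0$, the optimal test error is
$$(1+o(1))\,\frac{K(\alpha)}{\pi}\Big(\frac{f}{2e}\Big)^{\alpha},$$
where $K(\alpha)\in[1,2]$ is explicit. The proof is rigorous, and a rule that never sees the teacher attains the optimum, although it uses exhaustive search. At the same budget, every margin rule covered by the replica theory has error at least of order $(\log 1/f)^{-1/2}$. We also show that no ranking of the examples attains the optimal exponent at two different budgets.

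## 1 Introduction

Under a power law, each halving of the test error multiplies the size of the training set. Data pruning tries to avoid this cost by training on a well chosen subset. Sorscher, Geirhos, Shekhar, Ganguli and Morcos [1] developed a theory of pruning for the teacher-student perceptron. They computed the error of a max-margin student whose examples are selected by their margin along a probe vector. When the probe equals the teacher, the resulting Pareto frontier falls at least exponentially in the pruned dataset size.

That conclusion rests on the replica method, needs a perfect probe, and concerns one family of rules. How small can the error be when every subset is allowed? At what rate does it fall? Can that rate be reached without the teacher? We answer these questions for the same data and the same student. Our contributions are the following.

1. We prove an exponential scaling law that is optimal over all pruning rules (Theorem 1).
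   - (a) For every budget below one example per dimension, we find both the rate and the leading constant in the limit of strong pruning.
   - (b) A probe trained on the dataset itself suffices to attain both.
2. We separate this law from the rules analyzed in [1] (Theorem 3a). To reach error $\varepsilon$ at such a budget, they need a number of initial examples per dimension that is exponential in $1/\varepsilon^2$. Optimal pruning needs a number polynomial in $1/\varepsilon$.
3. We prove that near-optimal subsets of different sizes cannot be nested (Theorem 3b). No pruning metric that sorts the examples can therefore trace out the optimal curve.

## 2 Background and related work

### 2.1 Pruning by scores

**High-dimensional theories.** Kolossov, Montanari and Tandon [2] derived rigorous asymptotics for selection guided by a surrogate model. Dohmatob, Pezeshki and Askari-Hemmat [3] treated label-agnostic and label-aware rules for ridge classifiers. Cui and Lu [4] allowed the probe to be trained on the data that it prunes. These works evaluate rules that score each example separately. Ayed and Hayou [5] proved limitations of score-based rules under strong compression.

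### 2.2 Choosing the best subset

**Compression and teaching.** It is classical that the support vectors, about $N$ in number, reproduce the max-margin classifier, and that counting small subsets yields error bounds [6]. Hanneke, Moran, Shlimovich and Yehudayoff [7] showed that for affine classifiers on worst-case data, a budget of at most $N$ examples leaves error $1/2$. Ma et al. [8] studied subset selection by a teacher for a Gaussian mean and for a one-dimensional large-margin classifier.

**Selection without the teacher.** Cui, Saglietti and Zdeborová [9] used replicas to study the best subset in pool-based active learning, judged by the volume of the version space. Inane et al. [10] constructed problems in which good subsets exist but cannot be identified from the sample. They proposed matching the model trained on all the data, and our rule has that form.

**Summary.** To our knowledge, neither the exponent nor the constant of the best-subset error was known for the max-margin perceptron with $\alpha N<N$ retained examples.

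### 2.3 Random codes and random constraint problems

We treat subsets as codewords for the teacher. This view is close to sparse regression codes [11] and to sparse approximation in a random basis [12]. In our problem the student's optimization fixes the coefficients, so the pruner cannot choose them. The proof borrows three techniques: adding constraints one at a time, as in Perkins and Xu [13]; transfer from a planted model [14]; and boosting a weak second moment bound by concentration [15]. The event that every example is a support vector, which determines $K$, was studied in [16].

## 3 An exact theory of optimal data pruning

Let $T\in\mathbb R^N$ be a unit teacher. Draw $P=\lfloor AN\rfloor$ independent inputs $x_i\sim\mathcal N(0,I_N)$, and set $y_i=\operatorname{sign}(T\cdot x_i)$ and $\xi_i=y_ix_i$. A pruning rule keeps at most $k=\lfloor\alpha N\rfloor$ examples. In the notation of [1], $A=\alpha_{\rm tot}$, $\alpha=\alpha_{\rm prune}$ and $f=\alpha/A$.

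For a nonempty set $S\subseteq[P]$, let $J(S)$ be the point of $\operatorname{conv}\{\xi_i:i\in S\}$ nearest to the origin. Its direction is the max-margin student trained on $S$. Its test error, and the optimal error, are
$$\varepsilon(S)=\frac{\angle(J(S),T)}{\pi},\qquad \varepsilon_{\rm opt}=\min_{1\le|S|\le k}\varepsilon(S).$$
"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, with all other parameters fixed. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

**Optimal pruning obeys an exponential law with an explicit constant.** For $0<\alpha<1$ define
$$K(\alpha)=\max_{h>0}\ \Phi(h)^{-\alpha}e^{-\alpha h^2/2}\Big(\frac{e\alpha h^2}{1-\alpha}\Big)^{(1-\alpha)/2}.\tag{1}$$
The product of the last two factors has maximum one, so $1\le K(\alpha)\le2^\alpha$.

**Theorem 1.** *Fix $\alpha\in(0,1)$ and $\eta>0$. For every sufficiently large $A$, w.h.p.*
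$$(1-\eta)\frac{K(\alpha)}{\pi}\Big(\frac f{2e}\Big)^\alpha\le\varepsilon_{\rm opt}\le(1+\eta)\frac{K(\alpha)}{\pi}\Big(\frac f{2e}\Big)^\alpha .$$
*The upper bound also holds for the following rule, which sees only the labeled data: among sets of size at most $k$, keep one that minimizes $\angle(J(S),J([P]))$.*

For example, $K(1/2)\approx1.10$, so the best $N/2$ examples give error about $0.11/\sqrt A$.

**The exponential law runs all the way to the error of the full dataset.** The next statement follows from the classical compression count. We include it for context and to control the probe.

**Proposition 2.**

*(a) Let $T$ be uniform on the sphere, $0<\alpha\le A$ and $\eta>0$. Fix any student that maps unordered sets of labeled examples to unit vectors. W.h.p. its error is at least $(1-\eta)\pi^{-1}(f/2e)^\alpha$ on every subset of size at most $k$.*

*(b) If $A\ge10$, then w.h.p. $\varepsilon([P])\le5/A$. If also $1\le\alpha\le A$, then w.h.p. $1/(18A)\le\varepsilon_{\rm opt}\le5/A$.*

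Thus $\varepsilon_{\rm opt}$ has order $A^{-\min(\alpha,1)}$ at every fixed budget. For $\alpha<1$, a different student could gain asymptotically at most the factor $K(\alpha)\le2$.

**Margin scores and rankings cannot follow the optimal curve.** The theory of [1] models the probe as a vector independent of the inputs, and allows an arbitrary distribution of retained margins along it. Part (a) below covers all these rules, at every probe angle, including a perfect probe. Part (b) covers every ranking, even one that depends on the teacher and the entire dataset.

**Theorem 3.**

*(a) Let $0<\alpha<1$ and $A\ge\alpha$. Suppose $S$, with $1\le|S|\le k$, depends only on independent randomness and on the projections of the inputs onto a fixed plane containing $T$. Then w.h.p.*
$$\tan(\pi\varepsilon(S))\ge\frac{\sqrt{(1-\alpha)/\alpha}}{1+\sqrt{2\log(e/f)}}-o(1).$$

*(b) Let $0<\alpha_1<\alpha_2<1$ and $\eta=\alpha_1(\alpha_2-\alpha_1)/7$. For every sufficiently large $A$, w.h.p. there are no sets $S_1\subseteq S_2$ with $|S_j|\le\alpha_jN$ and $\varepsilon(S_j)\le A^{-\alpha_j+\eta}$ for both $j=1,2$.*

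Appendix A.8 of [1] observes that margin selection can reach zero error at any budget if the initial dataset is infinite. Part (a) shows that for $\alpha<1$, a small error $\varepsilon$ then requires $A\ge\exp(c_\alpha/\varepsilon^2)$. By Theorem 1, optimal pruning requires only $A\sim\frac{\alpha}{2e}\big(K(\alpha)/\pi\varepsilon\big)^{1/\alpha}$.

**Optimal subsets can consist of examples of intermediate difficulty.** The subsets in our proof have all teacher margins close to $\sqrt{(1-\alpha)/\alpha}$. This value is large for small budgets and tends to zero as $\alpha\to1$, in agreement with the shift from easy to hard examples found in [1]. The gain over margin rules comes from choosing the examples jointly, so that their components orthogonal to the teacher nearly cancel.

## 4 Discussion

**Summary.** Exponential scaling under pruning holds rigorously for the perceptron and needs no access to the teacher. Below one example per dimension, its optimal rate is $\log(2e/f)$ and its prefactor is $K(\alpha)/\pi$.

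**Limitations.** Our rule searches over exponentially many subsets and uses the labels of the initial dataset. The constant is exact only as $f\to0$, and for $\alpha\ge1$ we give only the order of the error. We do not prove the replica equations of [1], which describe different rules. The results assume Gaussian inputs and noiseless labels, and we report no experiments.

**Outlook: efficient joint selection.** It remains open whether a polynomial-time rule can reach error $A^{-c}$, for some $c>0$, at a fixed budget $\alpha<1$.

# Appendix

## A Optimal pruning for the perceptron: complete proofs

### A.1 Problem setup

Write $\xi_i=u_iT+w_i$. The margin $u_i$ has density $2\varphi$ on $(0,\infty)$. The vector $w_i$ is standard Gaussian in $T^\perp\cong\mathbb R^d$, where $d=N-1$. All these variables are independent. Since $u_i>0$, every $J(S)$ makes an acute angle with $T$. We write $\omega$ for the uniform probability measure on a unit sphere.

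We use Chernoff bounds for $\chi^2$ variables and the following standard facts.

- **(F1)** $\sum_{j\le x}\binom Pj\le(eP/x)^x$ for $0<x\le P$. A cap of angular radius $\vartheta\le\pi/2$ in $\mathbb S^{N-1}$ has measure at most $\sin^{N-1}\vartheta$.
- **(F2)** A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. For a uniform point on $\mathbb S^{j}$ the bound is $2e^{-c_0jx^2}$, with $c_0>0$ absolute [17].
- **(F3)** For $j\le n$, the singular values of a standard Gaussian $j\times n$ matrix lie within $\sqrt j+x$ of $\sqrt n$, except with probability $2e^{-x^2/2}$ [18].
- **(F4)** A centered Gaussian vector $g$ satisfies $\Pr(\max_i|g_i|\le1)\ge\prod_i\Pr(|g_i|\le1)$ [19].

Call $S$ *tight* if $|S|\le N$ and $J(S)$ is a convex combination of its points with all weights positive. Every $S$ contains a tight set $S'$ with $J(S')=J(S)$. Indeed, the points with positive weight lie in the hyperplane $\{x:x\cdot J(S)=|J(S)|^2\}$, where Carathéodory's theorem applies.

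### A.2 Main result and overview

Put $\delta_*=K(\alpha)(f/2e)^\alpha$. We prove that for every $\zeta\in(0,1)$ and all large $A$, w.h.p.
$$\boxed{\ e^{-\zeta}\delta_*\le\sin(\pi\varepsilon_{\rm opt})\le e^{2\zeta}\delta_*\ }\tag{2}$$
Since $\delta_*\to0$ as $A\to\infty$, this gives the two bounds in Theorem 1. By the triangle inequality for angles, the rule in that theorem has error at most $\varepsilon_{\rm opt}+2\varepsilon([P])$. Proposition 2(b) bounds the extra term by $10/A=o(\delta_*)$. So (2) and Proposition 2 imply Theorem 1.

Section A.3 proves the lower bound by counting tight sets. The upper bound has two stages. Sections A.4–A.7 use the vectors $w_i$ to find many subsets whose convex hulls pass close to the teacher's ray. Section A.8 uses the margins $u_i$ to find one of them whose affine hull is nearly orthogonal to the teacher.

### A.3 Counting support sets

Let $p_j$ be the probability that $j\le N$ independent standard Gaussian points in $\mathbb R^N$ form a tight set. The joint law of $j$ of the $\xi_i$ has density at most $2^j$ with respect to the Gaussian law. Tightness is invariant under rotations. Hence, for $|S|=j$, a uniform unit vector $U$ and any Borel set $\mathcal B$,
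$$\Pr\big(S\text{ tight},\ \angle(J(S),T)\in\mathcal B\big)\le2^jp_j\Pr\big(\angle(U,T)\in\mathcal B\big).\tag{3}$$

**Lemma 4.** *Let $2\le j\le N$ and $\ell=N-j+1$. For every $h>0$,*
$$p_j\le C_0\Big(\frac{\ell}{ejh^2}\Big)^{\ell/2}\big(e^{h^2/2}\Phi(h)\big)^j,$$
*where $C_0$ is an absolute constant.*

*Proof.* Rotate the weight space $\mathbb R^j$ so that its first axis is $\mathbf1/\sqrt j$. The data matrix then has a first row $x_0$ and remaining rows $X$, all independent standard Gaussians. The weight vector of the point of the affine hull nearest to the origin is a positive multiple of $(1,\beta)$, where $\beta$ minimizes $|x_0+X^\top\beta|$.

Given $X$, we have $\beta\sim\mathcal N(0,(XX^\top)^{-1})$. So the density of $\beta$ is proportional to
$$\mathbb E\big[\det(XX^\top)^{1/2}e^{-|X^\top\beta|^2/2}\big].$$
By rotation invariance, take $\beta$ along the first axis. The exponential then involves only the first row of $X$, and the determinant factor is homogeneous of degree one in that row. Rescaling the row shows that the density is proportional to $(1+|\beta|^2)^{-(N+1)/2}$.

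Under radial projection of $(1,\beta)$, surface measure on $\mathbb S^{j-1}$ is $(1+|\beta|^2)^{-j/2}d\beta$. In the original coordinates, the unit weight vector $a$ therefore has density proportional to $(\sum_ia_i)_+^\ell$. The set is tight exactly when every $a_i$ is positive. For $g\sim\mathcal N(0,I_j)$, homogeneity gives
$$p_j=\frac{\mathbb E\big[(\sum_ig_i)^\ell\,\mathbf 1\{g_i>0\ \forall i\}\big]}{\mathbb E(\sum_ig_i)_+^\ell}.$$
For $x\ge0$ we have $x^\ell\le(\ell/eh)^\ell e^{hx}$, so the numerator is at most $(\ell/eh)^\ell(e^{h^2/2}\Phi(h))^j$. By Stirling's formula, the denominator is at least $(j\ell/e)^{\ell/2}/C_0$. ∎

**Proof of the lower bound in (2).** Let $h$ be a maximizer in (1). By Lemma 4 and continuity, there is $\alpha'\in(0,\alpha)$, independent of $A$, such that $p_j\le K(\alpha)^{-N}e^{\zeta N/2}$ for $\alpha'N\le j\le k$ and large $N$. For smaller $j$ use $p_j\le1$. By (F1), for large $A$,
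$$\sum_{j\le k}\binom Pj2^jp_j\le\Big(\frac{2eA}{\alpha'}\Big)^{\alpha'N}+e^{\zeta N/2}\delta_*^{-N}\le2e^{\zeta N/2}\delta_*^{-N}.$$
By (3), the expected number of tight sets of size at most $k$ with $\sin(\pi\varepsilon(S))\le e^{-\zeta}\delta_*$ is at most this quantity times $(e^{-\zeta}\delta_*)^{N-1}$. The product tends to zero. ∎

**Proof of Proposition 2.** (a) Given the unlabeled inputs, the student has at most $\sum_{j\le k}\binom Pj2^j\le(2e/f)^{\alpha N}$ possible outputs. This list is independent of $T$. Apply the cap bound and a union bound.

(b) We have $J([P])=J(S)$ for a tight set $S$ whose student classifies all other examples correctly. Given a tight set at angle $\vartheta$, that event has probability at most $e^{-(P-N)\vartheta/\pi}$. The density of $\angle(U,T)$ is at most $\sqrt N\vartheta^{N-2}$. Put $\vartheta=\pi x/A$. By (3) and (F1),
$$\Pr\big(\varepsilon([P])>5/A\big)\le e^{o(N)}\sup_{x\ge5}\big(2e\pi x\,e^{-0.9x}\big)^N\to0,$$
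because $10e\pi e^{-4.5}<0.95$.

Now let $\alpha\ge1$. Every tight set fits within the budget, which gives the upper bound. All students come from sets of size at most $N$, so (a) with $\alpha=1$ gives the lower bound, since $2\pi e<18$. By rotation invariance, this bound also holds for a fixed teacher. ∎

### A.4 A geometric criterion and the choice of parameters

**Lemma 5.** *Let $V=\{\sum_{i\in S}\beta_i\xi_i:\sum_i\beta_i=0\}$, with orthogonal projection $\Pi_V$. For every $q\in\operatorname{conv}\{\xi_i:i\in S\}$ and every $x>0$,*
$$\sin^2(\pi\varepsilon(S))\le\frac{|q-xT|^2}{x^2}+|\Pi_VT|^2.$$

*Proof.* Put $J=J(S)$ and $v=q-J\in V$. Minimality of $|J|$ gives $v\cdot J\ge0$. Hence
$$|q-xT|^2\ge|J-xT|^2+|v|^2-2x|v||\Pi_VT|\ge|J-xT|^2-x^2|\Pi_VT|^2.$$
Finally, $\sin\angle(J,T)\le|J/x-T|$. ∎

**Order of the parameters.** Given $\alpha$ and $\zeta$, we choose $\tau>0$ small, and then $b$, $L$, $A$, $N$ large, in that order. Inequalities below are asserted under this convention. The constants in $O(\tau)$ depend only on $\alpha$. The letter $C$ denotes constants that may depend on $\alpha,\zeta,\tau,b$, but not on $L,A,N$. Define
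$$\delta=e^\zeta\delta_*,\qquad\kappa=\sqrt{\frac{1-\alpha}{\alpha}},\qquad\rho=\frac1{\log^2A},\qquad\gamma=\frac{1-\alpha}2\log(1-\alpha).$$

**A window of margins.** Let $\sigma=L\delta$. Accept each example with $|u_i-\kappa|\le\sigma$ independently with probability $\varphi(\kappa+\sigma)/\varphi(u_i)$, and reject all others. The overall acceptance probability is $4\sigma\varphi(\kappa+\sigma)$. W.h.p. at least $n=\lfloor BN\rfloor$ examples are accepted, where
$$B=4e^{-\tau}L\delta\varphi(\kappa)A.$$
Note that $B$ grows as $A^{1-\alpha}$. Relabel the first $n$ accepted examples as $1,\dots,n$. Conditionally on the set of accepted indices,
$$u_i=\kappa+\sigma t_i,\qquad t\text{ is uniform on }[-1,1]^n,$$
and the $n\times d$ matrix $W$ with rows $w_i$ is standard Gaussian and independent of $t$.

**A set of positive weights.** Let $h$ be a maximizer in (1). Put $m_*=(1-\alpha)/(\sqrt\alpha\,h)$, $m=(1-\tau)m_*$ and
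$$\Omega=\Big\{a\in\mathbb S^{k-1}:\ b^{-1}\le\sqrt k\,a_i\le b\ \ \forall i,\quad\sum_ia_i\ge m\sqrt k\Big\}.$$

**Lemma 6.** $\ N^{-1}\log\omega(\Omega)\ge-\log K(\alpha)-(1-\alpha)\log m+\frac\alpha2\log\alpha+\gamma-O(\tau)$.

*Proof.* Stationarity in (1) gives $h\big(h+\varphi(h)/\Phi(h)\big)=(1-\alpha)/\alpha$. Let $Y$ be $\sqrt\alpha$ times an $\mathcal N(h,1)$ variable conditioned to be positive. Then $\mathbb EY=m_*$ and $\mathbb EY^2=1$. Its relative entropy with respect to $\mathcal N(0,1)$ is
$$I_*=\frac{1-\alpha}{2\alpha}-\frac{h^2}2-\log\Phi(h)-\frac12\log\alpha.$$
Substitution into (1) gives
$$\alpha I_*=\log K(\alpha)+(1-\alpha)\log m_*-\tfrac\alpha2\log\alpha-\gamma.$$

Let $Y_b$ be $Y$ conditioned on $[2/b,b/2]$. Its first two moments and its relative entropy converge to those of $Y$ as $b\to\infty$. Consider the event that $g\sim\mathcal N(0,I_k)$ has all entries in this interval and has first two empirical moments within $o(1)$ of those of $Y_b$. Changing measure to independent copies of $Y_b$, the law of large numbers shows that this event has probability at least $e^{-k(I_*+\tau)}$. On it, $g/|g|\in\Omega$. ∎

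### A.5 The partition function and its pair correlations

Let $\mu$ be the law of the following unit vector $a\in\mathbb R^n$. Its support $S$ is a uniform $k$-subset of $[n]$, and its restriction to $S$ is uniform on $\Omega$. Let $g_1,\dots,g_d$ be the columns of $W$, and define
$$s=m\sqrt{1-\alpha}\,\delta,\qquad\psi(x)=\frac1s\exp\Big(-\frac{(1-s^2)x^2}{2s^2}\Big),$$
$$\Lambda_j(a)=\prod_{i\le j}\psi(g_i\cdot a),\qquad Z_j=\int\Lambda_j\,d\mu.$$
The function $\psi$ is the density of $\mathcal N(0,s^2)$ with respect to $\mathcal N(0,1)$. So $\mathbb EZ_j=1$, and $Z_d$ favors weights for which $W^\top a$ is small.

For unit vectors $a^1,\dots,a^\ell$ and a standard Gaussian vector $g$, Gaussian integration gives
$$\mathbb E\prod_{v=1}^\ell\psi(g\cdot a^v)=\det(I+\Delta)^{-1/2},\qquad\Delta_{vv'}=(1-s^2)\,(a^v\cdot a^{v'})\,\mathbf 1\{v\ne v'\}.\tag{4}$$
For $r\in\{0,1/k,\dots,1\}$ put
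$$Y_j(r)=\iint\Lambda_j(a)\Lambda_j(a')\,\mathbf 1\{|S\cap S'|=rk\}\,d\mu(a)\,d\mu(a').$$

**Lemma 7.** *W.h.p., for all $j\le d$,*
$$Y_j(r)\le N^3B^{-rk/2}\quad(\rho\le r\le1-\rho),\qquad\text{and}\qquad\sum_{r\ge\rho}Y_j(r)\le e^{-\rho k}.$$

*Proof.* Two uniform $k$-subsets share $rk$ elements with probability at most
$$\binom k{rk}\Big(\frac kn\Big)^{rk}\le\Big(\frac3{rB}\Big)^{rk}.$$
Put $q=a\cdot a'$. By (4), $\mathbb E[\Lambda_j(a)\Lambda_j(a')]$ is at most
$$D(q)=\big(1-(1-s^2)^2q^2\big)^{-d/2}.$$
The entry bounds in $\Omega$ give $0\le q\le b^2r$. Each of $a,a'$ has squared norm at least $(1-r)/b^2$ outside $S\cap S'$, so also $q\le1-(1-r)/b^2$.

Suppose $\rho\le r\le1-\rho$. If $r\le1/(2b^2)$, then $D(q)\le e^{q^2N}\le e^{b^2rN/2}$. Otherwise $D(q)\le(b^2/\rho)^{N/2}$. In both cases $D(q)\le(b^2/\rho)^{b^2rN}$. Since $B$ is polynomial in $A$ and $1/\rho$ is polylogarithmic,
$$\mathbb EY_j(r)\le\Big[\frac3{\rho B}\Big(\frac{b^2}\rho\Big)^{2b^2/\alpha}\Big]^{rk}\le B^{-rk/2}.$$

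Suppose $r>1-\rho$. The overlap probability is at most $(12/B)^k$, because $B^\rho\le2$. Fix $a$ and $S'$. The restriction of $a$ to $S'$ has norm at most one. A coordinate of a uniform point of $\mathbb S^{k-1}$ has density at most $\sqrt k(1-x^2)^{(k-3)/2}$. So the average of $D$ over $a'$ is at most
$$\frac{\sqrt k}{\omega(\Omega)}\int_{-1}^1(1-x^2)^{(k-3)/2}D(x)\,dx\le\frac{2\sqrt k}{\omega(\Omega)}\,s^{-(d-k+3)}.$$
Here we used $1-(1-s^2)^2x^2\ge\max(1-x^2,s^2)$. The definitions give $B^\alpha s^{1-\alpha}\ge L^\alpha/C$. With Lemma 6, this yields $\mathbb EY_j(r)\le(C/L^\alpha)^N\le e^{-N}$.

There are at most $N^2$ pairs $(j,r)$. By Markov's inequality, w.h.p. no $Y_j(r)$ exceeds $N^3$ times its bound in expectation. Summing over $r\ge\rho$ gives the second claim. ∎

### A.6 Quenched entropy

**Lemma 8.** *W.h.p. $Z_d\ge e^{-\rho k/4}$.*

*Proof.* Reveal the columns one at a time. Call time $j$ *good* if $Z_j\ge e^{-\rho k/4}$ and $\sum_{r\ge\rho}Y_j(r)\le e^{-\rho k}$. Condition on the past at a good time $j<d$. Let $\langle\cdot\rangle$ average over independent samples from $\Lambda_j\,d\mu/Z_j$. Two samples share at least $\rho k$ indices with probability at most $e^{-\rho k/2}$. Otherwise their inner product is at most $b^2\rho$.

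Put $R=Z_{j+1}/Z_j=\langle\psi(g_{j+1}\cdot a)\rangle$, so that $\mathbb ER=1$. We bound $\mathbb E\log R$ from below. The terms $o(1)$ are uniform over good histories.

*Moments of $R$.* For even $\ell$, (4) gives
$$\mathbb E(R-1)^\ell=\langle\mathcal F(\Delta)\rangle,\qquad\mathcal F(\Delta)=\sum_{H\subseteq[\ell]}(-1)^{\ell-|H|}\det(I+\Delta_H)^{-1/2},$$
where $\Delta_H$ is a principal submatrix. Always $|\mathcal F(\Delta)|\le s^{-\ell}$, since $|\psi-1|\le1/s$. For $\ell=2$ we obtain
$$\mathbb E(R-1)^2\le b^4\rho^2+o(1).\tag{5}$$

Now take $\ell=2\lceil5\log A\rceil$, and expand $\mathcal F$ at zero in the entries of $\Delta$. A monomial appears with the same coefficient in the term of every $H$ that contains its indices, and in no other term. The alternating sum therefore cancels it unless it involves all $\ell$ indices. Hence $z\mapsto\mathcal F(z\Delta)$ vanishes to order at least $\ell/2$ at zero.

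If all entries of $\Delta$ are at most $b^2\rho$, this function is analytic and bounded by $8^{\ell/2}$ on the disc $|z|\le1/(2\ell b^2\rho)$. The radius exceeds one, because $\ell\rho\to0$ as $A\to\infty$. The Schwarz lemma gives $|\mathcal F(\Delta)|\le(16\ell b^2\rho)^{\ell/2}$. By Markov's inequality,
$$\Pr(R<1/2)\le(64\ell b^2\rho)^{\ell/2}+o(1)\le A^{-10}.\tag{6}$$

*Drift of $\log Z_j$.* By Jensen's inequality and $\psi\le1/s$,
$$-\frac{\langle(g_{j+1}\cdot a)^2\rangle}{2s^2}\le\log R\le\log\frac1s.$$
So $\mathbb E(\log R)^2\le s^{-4}$. Every $R>0$ satisfies
$$\log R\ge(R-1)-(R-1)^2-|\log R|\,\mathbf 1\{R<1/2\}.$$
Using (5), (6), Cauchy–Schwarz and $s\ge A^{-\alpha}/C$,
$$\mathbb E\log R\ge-b^4\rho^2-o(1)-s^{-2}A^{-5}\ge-2b^4\rho^2.$$

*Stopping.* Let $j_*$ be the first time that is not good, or $d$ if there is none. The martingale part of $\log Z_{j_*}$ has variance at most $Ns^{-4}$. By Chebyshev's inequality, w.h.p.
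$$\log Z_{j_*}\ge-2b^4\rho^2N-o(N)>-\rho k/4.$$
With Lemma 7, this shows that w.h.p. time $j_*$ is good. Then $j_*=d$, and the claim follows. ∎

### A.7 From weights to subsets

We next show that the mass of $Z_d$ is spread over many well conditioned subsets. Put $c=(1-\sqrt\alpha)^2/2$ and
$$\Theta=\int_0^\alpha\log(1-x)\,dx=-\alpha-2\gamma.$$
For a $k$-set $S$ and $a\in\Omega$, let $M=W_S$ be the $k\times d$ submatrix. Let $G$ be the quadratic form $v\mapsto|M^\top v|^2$ on $a^\perp\subset\mathbb R^k$. Call $(S,a)$ *regular* if the following hold.

- **(R1)** $|M^\top a|^2\le2s^2N$, and $cN(I-aa^\top)\preceq MM^\top\preceq4NI$.
- **(R2)** $\det G\ge N^{k-1}e^{(\Theta-\tau)N}$.
- **(R3)** $\min_{v\perp a}|M^\top(a+v)|^2\ge(1-\tau)(1-\alpha)s^2N$.
- **(R4)** Some probability vector $\lambda\in\mathbb R^k$ has $|M^\top\lambda|\le(1+\tau)\sqrt{1-\alpha}\,\kappa\delta$.

**Lemma 9.** *For every $(S,a)$, we have $\mathbb E[\Lambda_d(a)\mathbf 1\{(S,a)\text{ is not regular}\}]\le e^{-c_1N}$, where $c_1>0$ depends only on $\alpha$ and $\tau$.*

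*Proof.* Under the law with density $\Lambda_d(a)$, we have $M=(I-(1-s)aa^\top)M_0$ with $M_0$ standard Gaussian. We show that each condition fails with exponentially small probability under this law.

Condition (R1) follows from $|M^\top a|^2\sim s^2\chi_d^2$ and (F3).

The determinant of $G$ is a product of independent variables $\chi^2_{d-i}$, $0\le i\le k-2$. Hence
$$\mathbb E(\det G)^{-1}=\prod_{i=0}^{k-2}\frac1{d-i-2}=N^{-(k-1)}e^{-\Theta N+o(N)},$$
and Markov's inequality gives (R2).

The vector $M^\top a\sim\mathcal N(0,s^2I_d)$ is independent of the restriction of $M^\top$ to $a^\perp$. So the minimum in (R3) has law $s^2\chi^2_{N-k}$. This gives (R3). For the minimizer $v_*$ it also gives
$$|M^\top(a+v_*)|\le(1+\tau/4)\,s\sqrt{(1-\alpha)N}.$$

To obtain (R4), we make $a+v_*$ nonnegative. Since $|M^\top v_*|\le|M^\top a|$, (R1) gives $|v_*|\le s\sqrt{2/c}$. By symmetry, $\hat v=v_*/|v_*|$ is uniform on the unit sphere of $a^\perp$. Let $v$ be $v_*$ with its entries clipped to $[-1/(b\sqrt k),1/(b\sqrt k)]$. Then $a+v$ has nonnegative entries, and
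$$|v-v_*|\le s\sqrt{2/c}\ \operatorname{dist}(\hat v,Q),\qquad Q=\Big[-\frac{\Upsilon}{\sqrt k},\frac{\Upsilon}{\sqrt k}\Big]^k,\quad\Upsilon=\frac{\sqrt{c/2}}{bs}.$$
Moreover,
$$\mathbb E\operatorname{dist}(\hat v,Q)^2\le\frac k{\Upsilon^2}\sum_i\mathbb E\hat v_i^4\le\frac4{\Upsilon^2},$$
which tends to zero as $A\to\infty$. The distance is 1-Lipschitz in $\hat v$. By (F2) and (R1),
$$|M^\top(v-v_*)|\le(\tau/4)\,s\sqrt{(1-\alpha)N},$$
with a failure exponent that depends only on $\alpha$ and $\tau$. Finally, $\sum_i(a_i+v_i)\ge(m-s\sqrt{2/c})\sqrt k$. Normalizing $a+v$ to sum to one gives (R4), because $s/(m\sqrt\alpha)=\kappa\delta$. ∎

Define
$$z_S=\frac1{\omega(\Omega)}\int_\Omega\Lambda_d(a)\,\mathbf 1\{(S,a)\text{ regular}\}\,d\omega(a),\qquad Z^{\rm reg}=\binom nk^{-1}\sum_Sz_S.$$
By Lemmas 8 and 9 and Markov's inequality, w.h.p. $Z^{\rm reg}\ge\frac12e^{-\rho k/4}$. From now on, fix a matrix $W$ that satisfies this bound and the conclusion of Lemma 7. Define probability weights $\nu_S=z_S/\sum_{S'}z_{S'}$. For $\rho\le r\le1-\rho$,
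$$\sum_{|S\cap S'|=rk}\nu_S\nu_{S'}\le\frac{Y_d(r)}{(Z^{\rm reg})^2}\le4N^3(e/B)^{rk/2}.\tag{7}$$

**Lemma 10.** *Let $\mathcal E=\alpha\log(2L/\sqrt{2\pi})+\gamma$. Then $\max_S\nu_S\le\exp\big(-N(\mathcal E+\zeta-O(\tau))\big)$.*

*Proof.* Suppose $z_S>0$, and fix a regular pair $(S,a_0)$, with its form $G$ and minimizer $v_*$. If $(S,a)$ is also regular, then (R1) for the two pairs gives $1-(a\cdot a_0)^2\le2s^2/c$. Also $a\cdot a_0>0$.

Write $a=(a_0+v)/\sqrt{1+|v|^2}$ with $v\perp a_0$. In these coordinates surface measure is at most $dv$. By (R3) for $a_0$,
$$(1-s^2)|M^\top a|^2\ge(1-\tau)\big[(1-\tau)(1-\alpha)s^2N+|M^\top(v-v_*)|^2\big].$$
Integrating over all $v\in a_0^\perp$ gives
$$z_S\le\frac{s^{-d}\,e^{-(1-\tau)^2(1-\alpha)N/2}}{|\mathbb S^{k-1}|\,\omega(\Omega)\sqrt{\det G}}\Big(\frac{2\pi s^2}{1-\tau}\Big)^{(k-1)/2}.$$
Insert the surface area $|\mathbb S^{k-1}|=(2\pi e/k)^{k/2}e^{o(N)}$, (R2), Lemma 6 and the definition of $s$. This yields
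$$N^{-1}\log z_S\le\log K(\alpha)-(1-\alpha)\log\delta-\frac{1-\alpha}2-\gamma+O(\tau).$$
On the other hand, $\binom nk\ge(n-k)^k/k!$. The definitions of $B$ and $\kappa$ give
$$N^{-1}\log\binom nk\ge\alpha\log\frac{2e}f+\alpha\log\delta+\alpha\log\frac{2L}{\sqrt{2\pi}}-\frac{1-\alpha}2-O(\tau).$$
Now use $\nu_S\le2e^{\rho k/4}z_S/\binom nk$ and $\log\delta=\zeta+\log K(\alpha)-\alpha\log(2e/f)$. ∎

### A.8 Aligning the affine hull

Only the vector $t$ of rescaled margins is still random. For each $S$ with $\nu_S>0$, put
$$\Gamma_S=W_SW_S^\top+\mathbf 1\mathbf 1^\top,\qquad\Sigma_S=\frac{\Gamma_S}{L^2N}.$$
Take a regular pair $(S,a)$ and let $\mathbf e=\mathbf 1/\sqrt k$. Since $a\cdot\mathbf e\ge m$, the least eigenvalue of $I-aa^\top+\mathbf e\mathbf e^\top$ is at least $1-\sqrt{1-m^2}$. So (R1) and (R2) give, for some $c_2>0$ depending only on $\alpha$,
$$c_2NI\preceq\Gamma_S\preceq5NI,\qquad\det\Gamma_S\ge c_2N\det G\ge c_2N^ke^{(\Theta-\tau)N}.\tag{8}$$
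The determinant bound uses the Schur complement of the block on $a^\perp$.

**Lemma 11.** *W.h.p. $F(t):=\min_{S:\nu_S>0}|\Sigma_S^{-1/2}t_S|\le(1+O(\tau))\sqrt k$.*

*Proof.* Let $\varphi_S$ be the density of $\mathcal N(0,\Sigma_S)$, and define
$$X_S=2^k\varphi_S(t_S)\,\mathbf 1\big\{|t_S^\top\Sigma_S^{-1}t_S-k|\le\tau k\big\},\qquad X=\sum_S\nu_SX_S.$$

*First moment.* $\mathbb EX_S$ is the probability that an $\mathcal N(0,\Sigma_S)$ vector lies in $[-1,1]^k$ and satisfies the condition in the indicator. Each coordinate has variance at most $5/L^2$. By (F4) and a $\chi^2$ tail bound,
$$1\ge\mathbb EX_S\ge(1-2e^{-L^2/10})^k-2e^{-\tau^2k/8}\ge\exp(-4e^{-L^2/10}N).$$

*Second moment.* By (8) and $-\Theta/2-\alpha/2=\gamma$,
$$\sup X_S\le\Big(\frac2{\sqrt{2\pi}}\Big)^k\frac{e^{-(1-\tau)k/2}}{\sqrt{\det\Sigma_S}}\le e^{N(\mathcal E+O(\tau))}.\tag{9}$$
Let $H=S\cap S'$. Given $t_H$, the variables $X_S$ and $X_{S'}$ are independent. Moreover, $\mathbb E[X_S\mid t_H]$ is at most $2^{|H|}$ times the marginal density of $\mathcal N(0,\Sigma_S)$ on $H$. By (8),
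$$\mathbb E[X_SX_{S'}]\le(L/\sqrt{c_2})^{|H|}\le(CL)^{|H|}.\tag{10}$$
Split $\mathbb EX^2$ according to $r=|H|/k$.

- Pairs with $r<\rho$ contribute at most $(CL)^{\rho k}$, by (10).
- Pairs with $\rho\le r\le1-\rho$ contribute at most $4N^3\sum_r(CL\sqrt{e/B})^{rk}=o(1)$, by (7) and (10).
- Each $S$ has at most $(e/\rho)^{\rho k}(en/\rho k)^{\rho k}\le e^{C\rho N\log A}$ partners with $r>1-\rho$. By Lemma 10 and (9), these pairs contribute at most $\exp\big(N(C\rho\log A-\zeta+O(\tau))\big)=o(1)$.

Choosing $L$ and then $A$ large, we conclude that
$$\Pr\big(F\le\sqrt{(1+\tau)k}\big)\ge\Pr(X>0)\ge\frac{(\mathbb EX)^2}{\mathbb EX^2}\ge e^{-\tau^2N/L^2}.\tag{11}$$

*Concentration.* By (8), $F$ is $L/\sqrt{c_2}$-Lipschitz. The vector $t$ is the image of a standard Gaussian vector under the 1-Lipschitz coordinatewise map $2\Phi-1$. By (F2), each one-sided deviation of $F$ from its mean by $x$ has probability at most $e^{-c_2x^2/(2L^2)}$. Comparison with (11) gives
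$$\mathbb EF\le\sqrt{(1+\tau)k}+\tau\sqrt{2N/c_2}.$$
The upper tail bound with $x=\tau\sqrt N$ finishes the proof. All bounds are uniform over the matrices $W$ fixed above. ∎

**Proof of the upper bound in (2).** Let $S$ attain the minimum in Lemma 11. If $\sum_i\beta_i=0$, then $\beta^\top\Gamma_S\beta=|W_S^\top\beta|^2\le|\sum_i\beta_i\xi_i|^2$. By Cauchy–Schwarz,
$$\Big|T\cdot\sum_i\beta_i\xi_i\Big|=\sigma|\beta\cdot t_S|\le\sigma\sqrt{t_S^\top\Gamma_S^{-1}t_S}\ \Big|\sum_i\beta_i\xi_i\Big|.$$
Therefore
$$|\Pi_VT|\le\frac{\delta F}{\sqrt N}\le(1+O(\tau))\sqrt\alpha\,\delta.$$
Take $\lambda$ from (R4), and put $q=\sum_i\lambda_i\xi_i$ and $x=\sum_i\lambda_iu_i\ge\kappa-\sigma$. Then $q-xT=W_S^\top\lambda$, so
$$\frac{|q-xT|}x\le(1+O(\tau))\sqrt{1-\alpha}\,\delta.$$
Lemma 5 gives $\sin(\pi\varepsilon(S))\le(1+O(\tau))\delta\le e^{2\zeta}\delta_*$. This completes the proof of (2) and of Theorem 1. ∎

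## B Limits of margin scores and rankings

Both parts of Theorem 3 use one observation. Fix $S$ and its margins $u_S$. Let $M$ hold the components of its examples in a subspace of $T^\perp$ of dimension $d'\ge|S|$, and suppose $M$ is standard Gaussian. Writing $J(S)=\sum_i\lambda_i\xi_i$ and applying Cauchy–Schwarz,
$$\tan^2(\pi\varepsilon(S))\ge\frac{|M^\top\lambda|^2}{(u_S\cdot\lambda)^2}\ge\frac1{u_S^\top(MM^\top)^{-1}u_S}\ \overset{\rm law}{=}\ \frac{\chi^2_{d'-|S|+1}}{|u_S|^2}.\tag{12}$$
For the last step, rotate $u_S$ onto the first axis. The reciprocal of $((MM^\top)^{-1})_{11}$ is the squared distance from the first row of $M$ to the span of the others.

### B.1 Proof of Theorem 3(a)

Condition on the projections onto the plane and on the independent randomness. Then (12) applies with $d'=N-2$, and the $\chi^2$ variable is w.h.p. at least $(1-\alpha-o(1))N$. By (F1), (F2) and a union bound, w.h.p.
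$$\max_{|S|\le k}|u_S|\le\sqrt{\alpha N}\big(1+\sqrt{2\log(e/f)}+o(1)\big).$$
Substituting both bounds in (12) proves the claim. ∎

### B.2 Proof of Theorem 3(b)

Here $C$ depends only on $\alpha_1$ and $\alpha_2$. For large $A$, the following three events hold w.h.p.

1. Every matrix formed from at most $N$ of the $\xi_i$ has squared operator norm at most $3N\log A$. This follows from (F1) and (F3), since the signs $y_i$ do not change singular values.
2. Every interval of length $2A^{-\alpha_2+2\eta}$ contains at most $2A^{1-\alpha_2+2\eta}N$ of the margins. This follows from the Glivenko–Cantelli theorem, since their density is below $0.8$.
3. Every set with error at most $A^{-\alpha_2+\eta}$ has more than $(\alpha_2-2\eta)N$ elements. This follows from Proposition 2(a).

Suppose that these events hold and that sets $S_1\subseteq S_2$ as in the theorem exist. Let $J=J(S_2)$, and let $S'\subseteq S_2$ be tight with $J(S')=J$. Event 3 gives $|S_2\setminus S'|\le2\eta N$. For $i\in S'$ we have $u_i-|J|=(T-J/|J|)\cdot\xi_i$. By event 1,
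$$\sum_{i\in S'}(u_i-|J|)^2\le3\pi^2N\,A^{-2\alpha_2+2\eta}\log A.$$
So at most $\eta N$ of these indices have $\big|u_i-|J|\big|>A^{-\alpha_2+2\eta}$.

It follows that $S_1$ belongs to the following family $\mathcal S$, which depends only on the margins. Its members $S$ have $|S|\le\alpha_1N$ and $|u_S|^2\le3N\log A$, and all but at most $3\eta N$ of their margins lie in one interval of length $2A^{-\alpha_2+2\eta}$. Intervals cut out at most $P^2$ different sets of margins. By event 2 and (F1),
$$|\mathcal S|\le P^2C^NA^{(\alpha_1(1-\alpha_2)+5\eta)N}.$$

Condition on the margins and fix $S\in\mathcal S$. Apply (12) with $d'=N-1$, together with the bound $\Pr(\chi_j^2\le x)\le(ex/j)^{j/2}$ for $x\le j$. Since $N-|S|\ge(1-\alpha_1)N$,
$$\Pr\big(\varepsilon(S)\le A^{-\alpha_1+\eta}\big)\le(C\log A)^NA^{-(\alpha_1-\eta)(1-\alpha_1)N}.$$
In the union bound over $\mathcal S$, the exponent of $A^N$ is at most
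$$\alpha_1(1-\alpha_2)-\alpha_1(1-\alpha_1)+6\eta=-\eta.$$
The total probability is therefore at most $P^2(CA^{-\eta}\log A)^N$, which tends to zero for large $A$. ∎
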